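# Uniform Bootstrap Consistency for Mediation Effects and Its Optimal Rate in the Number of Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of the product-of-coefficients estimator of a mediation effect changes abruptly near the point where all path coefficients vanish. He, Song and Xu (2024) constructed an adaptive bootstrap that estimates this law consistently at each fixed parameter value, for a fixed number $J$ of mediators. We determine when, and how fast, the law can be estimated uniformly over all parameter values. A variance-corrected adaptive bootstrap has Kolmogorov error $O(J^{-1/2})$, with no restriction on the path coefficients. The errors may be non-normal and heteroscedastic, and the numbers of mediators and confounders may be a small constant fraction of the sample size. The bound improves with the signal strength, and a matching lower bound holds at every strength. In particular, uniform consistency is possible in this range if and only if $J\to\infty$. For normal data we find the minimax rate up to saturation of the regression, and its exact leading term $1/(\pi\sqrt{eJ})$ in moderate dimension.

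**Keywords:** Mediation analysis, Bootstrap, Uniform consistency, Minimax risk, Many regressors

## 1. Introduction

A mediation study asks how much of the effect of an exposure on an outcome passes through intermediate variables. In a linear structural equation model with $J$ mediators, this part is measured by $\theta=\alpha^\top\beta$. The vector $\alpha$ links the exposure to the mediators, and $\beta$ links the mediators to the outcome. Common tests and intervals rest on an estimate of the distribution function $F$ of $\hat\alpha^\top\hat\beta-\theta$.

Estimating $F$ is hard because the gradient of $\theta$ vanishes at $(\alpha,\beta)=0$. Sobel's (1982) approximation and the ordinary bootstrap both fail there. He, Song and Xu (2024, Theorems 2 and 4) use a pretest to switch to a second-order bootstrap, and they prove consistency in Kolmogorov distance at every fixed $(\alpha,\beta)$. Their theorems keep the dimension fixed and give no rate. They also cover drifting parameters $b/\sqrt n$, but then the bootstrap needs the unknown $b$ as an input. The authors list growing numbers of mediators and covariates as an open direction.

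Other work in fixed dimension avoids estimating $F$. Similar or nearly similar tests of $\theta=0$ with one mediator are given by van Garderen and van Giersbergen (2020), Miles and Chambaz (2021) and Hillier et al. (2024). Bei and Navjeevan (2026) rule out regular estimation near the origin and obtain uniformly valid intervals by test inversion. In high dimension, Zhou et al. (2020) use sparsity and debiasing. Lahiry et al. (2026) also develop Gaussian inference in high-dimensional mediation models, and for single-path effects they set the origin aside as a separate problem. To our knowledge, the best uniform accuracy with which $F$ can be estimated has not been determined.

We determine it in terms of an effective dimension $r$, which equals $J$ plus $n$ times the squared standardized length of $(\alpha,\beta)$.

1. A corrected adaptive bootstrap has error $O(r^{-1/2}+n^{-1/2})$, uniformly over a nonparametric class (Theorem 2). With a diverging threshold, it keeps the pointwise consistency of He et al. and obeys this bound wherever $r$ exceeds a multiple of the squared threshold.
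2. No estimator has a better rate, at any value of $r$ (Theorem 3).
3. For normal data with $m$ residual degrees of freedom, the minimax error has order $J^{-1/2}+m^{-1/2}$. It is asymptotic to $1/(\pi\sqrt{eJ})$ when $J\to\infty$ and the dimension is $o(n)$ (Theorem 4).

Section 2 gives the setting and Section 3 the procedure. Section 4 treats optimality, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_\infty$ for the supremum norm of a function. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 2. The Distribution of the Estimated Mediation Effect

*Mediation Analysis Model.* We observe $n$ independent copies of $(S,X,M,Y)$, where $M\in\mathbb R^J$, the confounder vector $X$ contains an intercept, and

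$$M=\alpha S+\alpha_XX+e,\qquad Y=\beta^\top M+\tau S+\beta_X^\top X+\epsilon. \tag{1}$$

Put $D=(S,X^\top)^\top\in\mathbb R^p$ and $z=(D^\top,e^\top)^\top$. Throughout, $E(e\mid D)=0$, $E(\epsilon\mid z)=0$, $E(zz^\top)$ is nonsingular, and $\sigma^2=E\epsilon^2>0$. Let $\Sigma=E(ee^\top)$, and let $\sigma_S^2$ be the residual variance in the population regression of $S$ on $X$.

Let $\hat\alpha,\hat\beta$ be the least squares estimators, with generalized inverses if needed. Set

$$\hat\theta=\hat\alpha^\top\hat\beta,\qquad R=\hat\theta-\theta,\qquad F(x)=P(R\le x).$$

The effective dimension and the associated rate are

$$r=J+n\left(\sigma_S^2\,\alpha^\top\Sigma^{-1}\alpha+\beta^\top\Sigma\beta/\sigma^2\right),\qquad \delta=r^{-1/2}+n^{-1/2}.$$

If $J\le n$, then $\delta\le 2J^{-1/2}$ for all $(\alpha,\beta)$.

**Condition 1.** For a constant $K\ge3$:

- (C1) $\|w^\top z\|_{16}\le K\|w^\top z\|_2$ for all $w\in\mathbb R^{p+J}$;
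- (C2) $K^{-1}\Sigma\preceq E(ee^\top\mid D)\preceq K\Sigma$;
- (C3) $E(\epsilon^2\mid z)\ge\sigma^2/K$ and $E(\epsilon^4\mid z)\le K\sigma^4$.

This condition restricts neither the coefficients nor the eigenvalues of $\Sigma$. It holds for every nondegenerate normal model.

## 3. A Variance-Corrected Adaptive Bootstrap

*Non-Regularity with Many Mediators.* For motivation, suppose that $\sqrt n\hat\alpha\sim N(a,I_J)$ and $\sqrt n\hat\beta\sim N(b,I_J)$ are independent. Then $nR$ has variance $r=J+|a|^2+|b|^2$. The plug-in bootstrap has expected variance $r+2J$, and the bootstrap built for the origin has variance $J$. If $|a|^2+|b|^2=J$, each is wrong by a factor of two, so a pretest that chooses between them cannot succeed.

The corrected variance $n|\hat\alpha|^2+n|\hat\beta|^2-J$ is unbiased for $r$, with relative standard deviation $2/\sqrt r$. We need a version of it that tolerates heteroscedasticity and the overfitting of residuals.

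*The Corrected Variance.* Write the least squares estimators as $\hat\alpha=\sum_ia_iM_i$ and $\hat\beta=\sum_ib_iY_i$. Put $g_i=\hat\alpha^\top b_i$ and $u_i=\beta^\top e_i$. When the design has full rank,

$$R=\sum_ia_iu_i+\sum_ig_i\epsilon_i. \tag{2}$$

Split the indices into three fixed folds $I_1,I_2,I_3$ whose sizes differ by at most one. On each fold, fit the long regression of $Y$ on $(D,M)$ and the short regression of $Y$ on $D$. For $i\notin I_j$, use the fits from fold $j$ to define two quantities:

- $\hat\epsilon_{ij}$ is $Y_i$ minus the long prediction at observation $i$;
- $\hat u_{ij}$ is the long prediction minus the short prediction at observation $i$.

With $j,l$ denoting the two folds that do not contain $i$, set

$$\hat V=\sum_i\left(a_i^2\hat u_{ij}\hat u_{il}+g_i^2\hat\epsilon_{ij}\hat\epsilon_{il}\right).$$

**Theorem 1 (Normal Approximation).** There are $c,C>0$, depending only on $K$, with the following property. If Condition 1 holds and $p+J\le cn$, there is a nonrandom $V$, within a factor $C$ of $\sigma^2r/(\sigma_S^2n^2)$, such that

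(i) $\|F-\Phi(\cdot/\sqrt V)\|_\infty\le C\delta$;

(ii) $\|\min(1,|\hat V/V-1|)\|_2\le C\delta$.

*The Adaptive Bootstrap Statistic.* Let RSS be the residual sum of squares of the full-sample long regression. Put $\hat s^2=n^{-2}\mathrm{RSS}\sum_ia_i^2$ and $\hat V_+=\max(\hat V,0)$.

Given the data, draw independent $\xi^*\sim N(0,1)$, $Z_\alpha^*\sim N(0,\hat\Sigma_\alpha)$ and $Z_\beta^*\sim N(0,\hat\Sigma_\beta)$. Here $\hat\Sigma_\alpha,\hat\Sigma_\beta$ are the usual sandwich covariance estimates of $\hat\alpha,\hat\beta$. For a threshold $\lambda\ge0$, define

$$U^*=\hat V_+^{1/2}\xi^*(1-\mathrm I_\lambda)+Z_\alpha^{*\top}Z_\beta^*\,\mathrm I_\lambda,\qquad \mathrm I_\lambda=1\{\hat V_+<\lambda^2\hat s^2\}.$$

Let $\hat F$ be the conditional distribution function of $U^*$. Both branches use Gaussian draws, and the second is the Gaussian form of the local statistic of He et al.

**Theorem 2 (Uniform Adaptive Bootstrap Consistency).**

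(i) There are $c,C>0$, depending only on $K$, such that Condition 1, $p+J\le cn$ and $r\ge C\lambda^2$ imply

$$\left(E\|\hat F-F\|_\infty^2\right)^{1/2}\le C\left(r^{-1/2}+n^{-1/2}\right), \tag{3}$$

$$\sup_{0<\omega<1}\left|P\{\hat F(R)\le\omega\}-\omega\right|\le C\delta^{2/3}. \tag{4}$$

In particular, if $J\ge C\lambda^2$, then (3) holds for all $(\alpha,\beta)$, and its right side is at most $2CJ^{-1/2}$.

(ii) Fix any law in model (1) with finite fourth moments and nonsingular asymptotic covariance matrices for $\hat\alpha$ and $\hat\beta$. Condition 1 is not required. If $\lambda\to\infty$ and $\lambda=o(\sqrt n)$, then $\|\hat F-F\|_\infty\to0$ in probability.

Part (ii) is the fixed-parameter conclusion of He et al. for the new statistic. Part (i) is the improvement. Even for $J=1$, it gives the rate $n^{-1/2}$ at fixed nonzero parameters and describes how the rate deteriorates towards the origin.

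*Tests and Intervals.* A $p$-value for $\theta=0$ is $2\min\{\hat F(\hat\theta),1-\hat F(\hat\theta)\}$. A confidence interval is $\{t:\omega/2<\hat F(\hat\theta-t)\le1-\omega/2\}$. When $J\ge C\lambda^2$, (4) shows that their size and coverage errors are $O(J^{-1/3})$, uniformly in the level and in $(\alpha,\beta)$.

*Choice of the Tuning Parameter.* With $\lambda=0$ there is no pretest, and (3) holds for all $J$ and all coefficients. A slowly diverging $\lambda$ adds consistency at the origin for fixed $J$.

That addition must cost some range of $r$. In a normal model of fixed dimension, the laws with $(\alpha,\beta)=(b/\sqrt n,0)$ are contiguous to the law at the origin. On the scale of $nR$, an estimator consistent at the origin therefore still converges to the law of $Z_1^\top Z_2$, for independent normal vectors $Z_1,Z_2$. The true limit is the law of $(b+Z_1)^\top Z_2$, and the distance between the two tends to $1/2$ as $|b|\to\infty$. Letting $|b|$ grow slowly gives inconsistency along a sequence with $r\to\infty$. This type of argument appears in Leeb and Pötscher (2006).

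**Remark 1.** Several ingredients have precedents.

- The two-branch form is due to He et al. (2024), and the unbiased variance of a product to Goodman (1960).
- Cattaneo et al. (2014) showed, in another problem, that the bootstrap overcounts the variance of a quadratic term. Menzel (2021) combines variance correction with a pretest for two-way clustering.
- Liao and Shi (2020) and Kline et al. (2020) use growing dimension to obtain normal limits despite degeneracy. Kline et al. also use products of split-sample residuals.
- Spherical priors are a standard lower-bound device (Ingster and Suslina, 2003).

The contribution here is the finite-sample bound for the mediation problem, its optimality, and the exact constant.

## 4. Optimality

For a class $\mathcal P$ of laws, define

$$\mathcal R(\mathcal P)=\inf_{\tilde F}\sup_{P\in\mathcal P}E_P\|\tilde F-F\|_\infty.$$

The infimum is over all data-dependent functions, so it includes every bootstrap and subsampling scheme. Let $\mathcal N$ consist of the laws (1) under which all variables except the intercept are jointly normal and nondegenerate. In this section, $p\le n/2$ and $m=n-p-J\ge1$.

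**Theorem 3 (Lower Bound).** There is an absolute $c>0$ such that, for every $r_0\ge J$,

$$\mathcal R\left(\{P\in\mathcal N:r_0\le r\le2r_0\}\right)\ge c\left(r_0^{-1/2}+n^{-1/2}\right).$$

Thus the procedure with $\lambda=0$ is rate optimal at all signal strengths simultaneously. Under Condition 1 and $p+J\le cn$, the minimax risk has order $J^{-1/2}$, so it tends to zero if and only if $J\to\infty$.

For normal data we can allow $J$ up to $n-p-1$ and identify the constant.

**Theorem 4 (Normal Data).**

(i) There are absolute $c,C>0$ such that

$$c\,(J^{-1/2}+m^{-1/2})\le\mathcal R(\mathcal N)\le C\,(J^{-1/2}+m^{-1/2}).$$

(ii) If $J\to\infty$ and $p+J=o(n)$, then

$$\mathcal R(\mathcal N)=\frac{1+o(1)}{\pi\sqrt{eJ}}.$$

The upper bounds here use a homoscedastic version of $\hat V$ and a skewness correction, defined in Section C.3.

## 5. Discussion

For bounded $J$, no resampling method estimates $F$ uniformly consistently. That obstruction disappears at the exact rate $J^{-1/2}$ as mediators are added, provided the variance is corrected.

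Some limitations remain. The number of moments in (C1) and the exponent in (4) have not been optimized. For non-normal data, the allowed ratio of dimension to sample size is a small constant depending on $K$. The results concern the joint effect of the mediators, so they do not give uniformity for one path among many. We have not studied numerical performance.

# Supplementary Material

Section A collects tools. Sections B and C prove the theorems, and Section D proves the lemmas. Constants in $\lesssim$ and $\asymp$ depend only on $K$, and they are absolute in the normal model.

## A. Preliminaries

Replace $S$ by its standardized population residual on $X$, whiten $X$, and replace $(M,Y)$ by $(\Sigma^{-1/2}M,Y/\sigma)$. This multiplies $R$, $\hat s$ and $U^*$ by $\sigma_S/\sigma$, multiplies $\hat V$ by $\sigma_S^2/\sigma^2$, and preserves $r$. We may therefore assume

$$E(zz^\top)=I,\qquad\sigma=1,\qquad r=n(v+|\beta|^2),\quad\text{where } v=|\alpha|^2+J/n.$$

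Under Condition 1, $\sigma_i^2:=E(\epsilon_i^2\mid z_i)\asymp1$ and $\varsigma_i^2:=E(u_i^2\mid D_i)\asymp|\beta|^2$. We use five facts.

**(F1)** For fixed $\Gamma\succeq0$ and $i\ne i'$,

$$\|z_i^\top\Gamma z_i\|_8\lesssim\operatorname{tr}\Gamma,\qquad \|z_i^\top\Gamma z_{i'}\|_4\lesssim(\operatorname{tr}\Gamma^2)^{1/2}.$$

The first bound follows by diagonalizing and using (C1) with Minkowski's inequality. For the second, condition on $z_{i'}$ and apply the first to $\Gamma^2$.

**(F2)** The Kolmogorov distance between $N(0,s)$ and $N(0,1)$ is at most $|s-1|$, for all $s\ge0$.

**(F3)** (Oliveira, 2016, Theorem 1.1.) Let $z_1,\dots,z_k\in\mathbb R^d$ be i.i.d. with $E(zz^\top)=I$ and $\|w^\top z\|_4\le K|w|$ for all $w$. There is $c=c(K)>0$ such that $d\le ck$ implies $P(\sum_i z_iz_i^\top\succeq kI/2)\ge1-2e^{-ck}$.

**(F4)** (Chen and Shao, 2007, Theorem 2.1, followed by Cauchy–Schwarz.) Let $\eta_i$ be a centred function of the $i$th of $n$ independent observations, with $\sum E\eta_i^2=1$. Let $\Delta$ be a function of all observations, and $\Delta_i$ a function of all but the $i$th. The Kolmogorov distance between the law of $\sum\eta_i+\Delta$ and $N(0,1)$ is at most

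$$6.1\sum_iE|\eta_i|^3+\|\Delta\|_2+\Big(\sum_i\|\Delta-\Delta_i\|_2^2\Big)^{1/2}.$$

**(F5)** (Efron–Stein.) With the same notation, $\operatorname{var}\Delta\le\sum_i\|\Delta-\Delta_i\|_2^2$.

Let $A=\sum_iz_iz_i^\top$ and $A_0=\sum_iD_iD_i^\top$. Put $\Pi=\operatorname{diag}(A_0^{-1},0)$ and $Q=A^{-1}-\Pi$. Block inversion gives

$$0\preceq Q\preceq A^{-1},\qquad \operatorname{rank}Q=J,\qquad QAQ=Q. \tag{5}$$

A subscript $(i)$ means that observation $i$ is deleted. A subscript $[j]$ means that only fold $j$ is used.

Let $\mathcal E_j=\{A_{[j]}\succeq nI/8\}$ and $\mathcal E=\bigcap_j\mathcal E_j$. Let $\mathcal E_{(i)}$ be the intersection over the two folds not containing $i$. Define $\mathcal D\supseteq\mathcal E$ and $\mathcal D_{(i)}\supseteq\mathcal E_{(i)}$ in the same way from $A_0$.

By (F3), $P(\mathcal E^c)\le6e^{-c'n}$ if the constant $c$ in Theorem 1 is small. Decreasing $c$ also lets us assume that $n$ exceeds any given constant. Define

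$$\Lambda=1_{\mathcal D}\sum_ia_i^2\varsigma_i^2,\qquad \Omega=1_{\mathcal E}\sum_ig_i^2\sigma_i^2,\qquad \bar\Lambda=E\Lambda,\qquad\bar\Omega=E\Omega.$$

The deleted versions $\Lambda_{(i)},\Omega_{(i)}$ use refitted weights and the events $\mathcal D_{(i)},\mathcal E_{(i)}$.

**Lemma 1.** Under the assumptions of Theorem 1,

$$\|a_i1_{\mathcal D}\|_{16}\lesssim n^{-1},\qquad 1_{\mathcal D}\sum_ia_i^2\le8/n,\qquad\|g_i1_{\mathcal E}\|_8\lesssim\sqrt v/n.$$

There are also $q_i\ge0$ with $\|q_i1_{\mathcal E}\|_8\lesssim J/n$ such that $g_i^2\le q_i\sum_jg_j^2$ on $\mathcal E$.

**Lemma 2.** Under the same assumptions:

(a) $\bar\Lambda\asymp|\beta|^2/n$ and $\bar\Omega\asymp v/n$;

(b) $\|\Lambda-\bar\Lambda\|_2\lesssim|\beta|^2n^{-3/2}$ and $\|\Omega-\bar\Omega\|_2\lesssim(\sqrt v+v)n^{-3/2}$;

(c) $\|\sqrt\Omega-\sqrt{\Omega_{(i)}}\|_2\lesssim(1+\sqrt v)n^{-3/2}$.

## B. Proofs of Theorems 1–2

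Set $V=\bar\Lambda+\bar\Omega$. Since $nv\le r$, Lemma 2 gives

$$V\asymp r/n^2,\qquad \|\Lambda+\Omega-V\|_2\lesssim\delta V. \tag{6}$$

### B.1. Proof of Theorem 1(i)

Let $L=1_{\mathcal D}\sum_ia_iu_i$, and let $\xi\sim N(0,1)$ be independent of the data.

*Step 1: the outcome errors.* Condition on all $z_i$ and work on $\mathcal E$. By the Berry–Esseen theorem, replacing $\sum g_i\epsilon_i$ by $\sqrt\Omega\,\xi$ costs at most a constant times

$$\ell_3=\sum_i|g_i|^3\Big/\Big(\sum_ig_i^2\Big)^{3/2},$$

where $\ell_3=0$ if all $g_i$ vanish. By Lemmas 1 and 2, the event $\{\Omega\ge\bar\Omega/2\}$ contributes $O(n^{-1/2})$ to $E(\ell_31_{\mathcal E})$.

By Chebyshev's inequality, its complement has probability $\lesssim(nv)^{-1}+n^{-1}\lesssim J^{-1}$. Also $\sum|g_i|^3\le(\sum g_i^2)^{3/4}(\sum g_i^6)^{1/4}$, so $\ell_3\le(\sum q_i^3)^{1/4}$ on $\mathcal E$. By Hölder's inequality, the complement contributes at most a constant times

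$$(J^3/n^2)^{1/4}J^{-3/4}=n^{-1/2}.$$

By (2), the laws of $R$ and $L+\sqrt\Omega\,\xi$ are thus within $O(n^{-1/2})$.

*Step 2: the mediator errors.* Suppose $\beta\ne0$. The event $\{\Lambda\ge\bar\Lambda/2\}$ depends only on the $D_i$ and has probability $1-O(1/n)$. On this event, apply (F4) conditionally on $\xi$ and the $D_i$, with $\eta_i=a_iu_i/\sqrt\Lambda$.

The expected third-moment term is $O(n^{-1/2})$, because $\sum_i E(1_{\mathcal D}|a_iu_i|^3)\lesssim|\beta|^3/n^2$. By (F2), replacing $\Lambda$ by $\bar\Lambda$ costs a further $O(n^{-1/2})$. Hence, for functions $\Delta,\Delta_i$ of $\xi$ and the $z_j$, with $\Delta_i$ free of $z_i$,

$$\sup_x\left|P(L+\Delta+\sqrt{\bar\Omega}\,\xi\le x)-\Phi(x/\sqrt V)\right|\lesssim n^{-1/2}+\frac{\|\Delta\|_2+(\sum_i\|\Delta-\Delta_i\|_2^2)^{1/2}}{\sqrt{\bar\Lambda}}. \tag{7}$$

*Case 1: $|\beta|^2\le v$.* Here $nv\ge r/2$, so $E|\Omega/\bar\Omega-1|\lesssim\delta$. Conditionally on the $z_i$, (F2) lets us replace $\Omega$ by $\bar\Omega$ at that cost. If $\beta=0$ we are done. Otherwise, use (7) with $\Delta=\Delta_i=0$.

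*Case 2: $|\beta|^2>v$.* Here $\bar\Lambda\asymp r/n^2$. Take

$$\Delta=(\sqrt\Omega-\sqrt{\bar\Omega})\xi,\qquad\Delta_i=(\sqrt{\Omega_{(i)}}-\sqrt{\bar\Omega})\xi.$$

Since $|\sqrt\Omega-\sqrt{\bar\Omega}|\le|\Omega-\bar\Omega|/\sqrt{\bar\Omega}$, Lemma 2 bounds the numerator in (7) by a constant times $(1+\sqrt v)/n$. The fraction is therefore $\lesssim(1+\sqrt v)/\sqrt r\le\delta$. ∎

### B.2. Proof of Theorem 1(ii)

By (6), it suffices to show $\|(\hat V-\Lambda-\Omega)1_{\mathcal E}\|_2\lesssim\delta V$. Fix a fold $I_k$ and let $j,l$ be the others. Sums over $i$ below run over $I_k$.

On $\mathcal E$ we have $\hat\epsilon_{ij}=\epsilon_i-z_i^\top\phi_j$ and $\hat u_{ij}=u_i+z_i^\top\psi_j$, where

$$\phi_j=1_{\mathcal E_j}A_{[j]}^{-1}\sum_{t\in I_j}z_t\epsilon_t,\qquad \psi_j=1_{\mathcal E_j}\Big(Q_{[j]}\sum_{t\in I_j}z_t\epsilon_t-\Pi_{[j]}\sum_{t\in I_j}z_tu_t\Big).$$

*A bound for products.* Let $\mathcal F$ be a $\sigma$-field that determines weights $w_i$ and the $z_i$, $i\in I_k$. Suppose that vectors $\zeta_j,\zeta_l$ are conditionally independent given $\mathcal F$, with conditional second-moment matrices $\Gamma_j,\Gamma_l$. Suppose these matrices are independent of fold $k$ and have operator norm at most $s_1$ and trace at most $s_2$. Then Hölder's inequality and (F1) give

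$$
\begin{aligned}
E\Big(\sum_iw_i\,z_i^\top\zeta_j\,z_i^\top\zeta_l\Big)^2
&=\sum_{i,i'}E\{w_iw_{i'}(z_i^\top\Gamma_jz_{i'})(z_i^\top\Gamma_lz_{i'})\}\\
&\lesssim\max_i\|w_i\|_4^2\,(n^2s_1s_2+ns_2^2).
\end{aligned}\tag{8}
$$

*The outcome term.* Put $w_i=g_i^21_{\mathcal E}$, so $\|w_i\|_4\lesssim v/n^2$. The error is

$$\sum_iw_i(\epsilon_i^2-\sigma_i^2)-\sum_iw_i\epsilon_iz_i^\top(\phi_j+\phi_l)+\sum_iw_i\,z_i^\top\phi_j\,z_i^\top\phi_l.$$

Condition on all $z_t$. The second-moment matrix of $\phi_j$ is at most $K1_{\mathcal E_j}A_{[j]}^{-1}$, so we may take $s_1\lesssim1/n$ and $s_2\lesssim1$.

Each of the first two sums has uncorrelated terms. Their second moments are $\lesssim\sum_iE\{w_i^2(1+|z_i|^2/n)\}\lesssim v^2/n^3$. By (8), the third sum obeys the same bound. Finally, $v^2/n^3\lesssim V^2/n$.

*The mediator term.* Put $w_i=a_i^21_{\mathcal D}$, so $\|w_i\|_8\lesssim n^{-2}$. On $\mathcal E$, the error is

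$$\sum_iw_i(u_i^2-\varsigma_i^2)+\Big(\sum_iw_iu_iz_i\Big)^\top(\psi_j+\psi_l)+\sum_iw_i\,z_i^\top\psi_j\,z_i^\top\psi_l. \tag{9}$$

Given the $D_t$, the first sum has independent centred terms. Its second moment is $\lesssim|\beta|^4/n^3\lesssim V^2/n$.

For the other sums, let $\mathcal F$ be generated by all $D_t$ and by the $z_i$, $i\in I_k$. By (5), the first part of $\psi_j$ has second-moment matrix at most $K1_{\mathcal E_j}Q_{[j]}$ given the $z_t$. For the second part, enlarge $\mathcal E_j$ to $\{A_{0[j]}\succeq nI/8\}$. On that event, its second-moment matrix given the $D_t$ is at most $K|\beta|^2\Pi_{[j]}$. We may therefore take

$$s_1\lesssim(1+|\beta|^2)/n\le r\delta^2/n,\qquad s_2\lesssim(J+p|\beta|^2)/n\le r/n.$$

By (8), the last sum in (9) has second moment $\lesssim r^2\delta^2/n^4\asymp\delta^2V^2$.

Condition (C2) gives $|E(u_iz_i\mid D_i)|\le K|\beta|$. Separating the conditional mean and variance given the $D_t$,

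$$E\Big|\sum_iw_iu_iz_i\Big|^2\lesssim|\beta|^2/n^2+\sum_iE(w_i^2u_i^2|z_i|^2)\lesssim|\beta|^2/n^2.$$

The middle term in (9) thus has second moment $\lesssim s_1|\beta|^2/n^2\lesssim\delta^2V^2$. Summing over the three folds completes the proof. ∎

### B.3. Proof of Theorem 2

*Part (i).* With probability $1-O(1/n)$, the event $\mathcal E$ holds and $\mathrm{RSS}\le\sum\epsilon_i^2\le2n$. Then $\hat s^2\le16/n^2$, so $\lambda^2\hat s^2\le V/2$ if $r\ge C\lambda^2$ with $C$ large. Theorem 1(ii) now gives $P(\mathrm I_\lambda=1)\lesssim\delta^2$.

Let $d_n=\|\hat F-\Phi(\cdot/\sqrt V)\|_\infty$. By (F2) and Theorem 1(ii), $Ed_n^2\lesssim\delta^2$. Together with Theorem 1(i), this proves (3).

Moreover, $|\hat F(R)-\Phi(R/\sqrt V)|\le d_n$, and $P(d_n>\delta^{2/3})\lesssim\delta^{2/3}$. By Theorem 1(i), the law of $\Phi(R/\sqrt V)$ is within $O(\delta)$ of the uniform law. This proves (4).

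*Part (ii).* The central limit theorem gives $\sqrt n(\hat\alpha-\alpha,\hat\beta-\beta)\to(Z_\alpha,Z_\beta)$ in law, with covariance matrices $\Sigma_\alpha=E(S^2ee^\top)$ and $\Sigma_\beta=E(\epsilon^2ee^\top)$. The limits are independent because $E(\epsilon\mid z)=0$.

The weights $na_i$ and $ng_i$ are linear forms in $z_i$. Their coefficients converge in probability to those of $S_i$ and $\alpha^\top e_i$. Also $\phi_j,\psi_j=O_P(n^{-1/2})$. The law of large numbers for moments of order at most four gives, in probability,

$$n\hat V\to\beta^\top\Sigma_\alpha\beta+\alpha^\top\Sigma_\beta\alpha,\qquad n^2\hat s^2\to1,\qquad n(\hat\Sigma_\alpha,\hat\Sigma_\beta)\to(\Sigma_\alpha,\Sigma_\beta).$$

If $(\alpha,\beta)\ne0$, the first limit is positive. Since $\lambda^2=o(n)$, we have $\mathrm I_\lambda\to0$ in probability. Then $\sqrt nU^*$ and $\sqrt nR$ have the same normal limit.

At the origin, $u_i=0$ and the coefficients of $ng_i$ are $O_P(n^{-1/2})$. Hence $n^2\hat V=O_P(1)$, and $\mathrm I_\lambda\to1$ in probability. Both $nU^*$ and $nR$ then have the limit $Z_\alpha^\top Z_\beta$.

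In each case the limit law is continuous, so Pólya's theorem gives the claim. ∎

## C. Proofs of Theorems 3–4

### C.1. The normal model

Put $\nu=n-p$ and $\ell^2=1/\sum a_i^2$. Let $W$ be the residual cross-product matrix from regressing $M$ on $D$. In the normalized model, normal regression theory gives

$$\hat\alpha=\alpha+Z_1/\ell,\qquad\hat\beta=\beta+W^{-1/2}Z_2.$$

Here $Z_1,Z_2\sim N(0,I_J)$, $\ell^2\sim\chi^2_{\nu+1}$, $W\sim\mathrm{Wishart}(\nu,I_J)$ and $\mathrm{RSS}\sim\chi_m^2$ are independent. Furthermore, $\chi=|\hat\alpha|^2/(\hat\alpha^\top W^{-1}\hat\alpha)$ has law $\chi^2_{m+1}$ and is independent of $(\ell,Z_1)$ (Muirhead, 1982, Theorem 3.2.12). Consequently,

$$R=\frac{\sqrt\chi\,\beta^\top Z_1+|\ell\alpha+Z_1|\,\xi}{\ell\sqrt\chi}, \tag{10}$$

where $\xi\sim N(0,1)$ is independent of $(\ell,\chi,Z_1)$. Define

$$r_*=J+\nu|\alpha|^2+m|\beta|^2,\qquad V_*=\frac{r_*}{\nu m},\qquad\kappa_*=\frac{\sqrt{\nu m}\,\theta}{r_*^{3/2}}.$$

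Note that $|\kappa_*|\le(2\sqrt J)^{-1}$. Write $H(x;V,\kappa)=\Phi(y)+\kappa(1-y^2)\varphi(y)$, where $y=x/\sqrt V$.

**Lemma 3.** In the normalized normal model, $\|F-H(\cdot;V_*,\kappa_*)\|_\infty\lesssim J^{-1}+m^{-1/2}$.

We also use the two-prior bound. Suppose $F(x_0)$ equals $f_0$ under one prior and $f_1$ under another. If the resulting data laws have total variation distance at most $1/2$, the minimax risk is at least $|f_0-f_1|/4$.

### C.2. Proof of Theorem 3

Take $M=\alpha S+e$ and $Y=\sigma\epsilon_0$. Let $S$, $e$, $\epsilon_0$ and the nonconstant part of $X$ be independent and standard normal. Give $\alpha$ the uniform prior on the sphere $|\alpha|^2=t$, so that $r=J+nt$.

For a small absolute $\eta\in(0,1)$, let $t_0=(r_0-J)/n$ and $t_1=t_0+\eta\sqrt{r_0}/n$. We compare $(t,\sigma)=(t_0,1)$ with $(t_1,1)$ and with $(t_0,1+\eta/\sqrt n)$. All three priors satisfy $r_0\le r\le2r_0$.

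*Closeness of the data laws.* For the second comparison, the Kullback–Leibler divergence is $O(\eta^2)$.

For the first, put $\ell_0^2=\sum S_i^2$. The mixture likelihood depends only on $\ell_0$ and $|\sum S_iM_i|^2/\ell_0^2$. Given $\ell_0$, the latter has law $\chi_J^2(\ell_0^2t)$. Let $f_{J,\mu}$ denote the density of $\chi^2_J(\mu)$. Its Poisson mixture representation gives

$$\partial_\mu f_{J,\mu}=\tfrac12(f_{J+2,\mu}-f_{J,\mu})=-f'_{J+2,\mu}. \tag{11}$$

For central densities, $\int|f_{k+2,0}-f_{k,0}|=E|\chi_k^2/k-1|\le\sqrt{2/k}$. If $B$ is Poisson with mean $\mu/2$, then $E(J+2B)^{-1}\le\min(1/J,2/\mu)$. Hence $\int|\partial_\mu f_{J,\mu}|\lesssim(J+\mu)^{-1/2}$. The total variation distance is therefore at most a constant times

$$E\frac{\ell_0^2(t_1-t_0)}{(J+\ell_0^2t_0)^{1/2}}\le\eta\,E\max(\ell_0^2/n,\ \ell_0/\sqrt n)\le2\eta.$$

Fix $\eta$ so that both distances are at most $1/2$.

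*Separation of the targets.* Take $x_0=\sqrt{r_0/(nm)}$ and $k=x_0\ell\sqrt\chi/\sigma$. By (10), $F(x_0)=E\Phi(k/\sqrt T)$, where $T\sim\chi_J^2(\ell^2t)$ given $(\ell,\chi)$. Let $T'$ be the same variable with $J+2$ degrees of freedom, and put $h(y)=y\varphi(y)$. By (11) and integration by parts,

$$-\partial_tF(x_0)=E\Big\{\frac{\ell^2}{2T'}h(k/\sqrt{T'})\Big\},\qquad-\sigma\,\partial_\sigma F(x_0)=Eh(k/\sqrt T).$$

For $t\in[t_0,t_1]$, the ratios $\ell^2/n$, $\chi/m$, $T/r_0$ and $T'/r_0$ all lie in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. For $\sigma\in[1,2]$, the two expressions are thus $\gtrsim n/r_0$ and $\gtrsim1$.

The two comparisons therefore separate $F(x_0)$ by amounts $\gtrsim r_0^{-1/2}$ and $\gtrsim n^{-1/2}$. The two-prior bound completes the proof. ∎

### C.3. Proof of Theorem 4

*Upper bounds.* Put $\hat\sigma^2=\mathrm{RSS}/m$ and

$$\tilde V=\hat\sigma^2\hat\alpha^\top W^{-1}\hat\alpha+\frac{\hat\beta^\top W\hat\beta-J\hat\sigma^2}{\nu\ell^2}.$$

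Let $\tilde\kappa$ be $\hat\theta\hat\sigma^2/(\ell^2m\tilde V^{3/2})$, clipped to $[-J^{-1/2},J^{-1/2}]$, and use $\tilde F=H(\cdot;\tilde V,\tilde\kappa)$. If $\tilde V\le0$, set $\tilde F=1/2$ and $\tilde\kappa=0$. This estimator is equivariant under our normalization.

By a rotation, $\hat\beta^\top W\hat\beta=|\sqrt{\chi'}\beta+Z_2'|^2$. Here $\chi'\sim\chi_\nu^2$, and $Z_2'$ is standard normal and independent of $Z_1$. Replacing $(\hat\sigma^2,\ell^2,\chi,\chi')$ by $(1,\nu,m,\nu)$ turns $\tilde V$ into

$$\tilde V_0=\frac{|\sqrt\nu\alpha+Z_1|^2}{\nu m}+\frac{|\sqrt\nu\beta+Z_2'|^2-J}{\nu^2}.$$

Let $\varepsilon$ be the largest relative deviation of these four variables from their replacements, so $\|\varepsilon\|_2\lesssim m^{-1/2}$. On $\{\varepsilon\le1/2\}$,

$$|\tilde V-\tilde V_0|\lesssim\varepsilon\{V_*+(|Z_1|^2+|Z_2'|^2)/(\nu m)\}.$$

The expression in braces has $L^2$ norm $O(V_*)$. Thus $d=\min(1,|\tilde V-\tilde V_0|/V_*)$ satisfies $Ed\lesssim m^{-1/2}$.

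The variable $u=\tilde V_0/V_*-1$ has mean zero, and

$$Eu^2=\frac{2J+4\nu|\alpha|^2+(m/\nu)^2(2J+4\nu|\beta|^2)}{r_*^2}\le\frac4{r_*}\le\frac4J.$$

When $|u|,d\le1/4$, use Taylor's theorem and $\sup_y|y|\varphi(y)=\varphi(1)$. Otherwise, use boundedness of $\tilde F$. In both cases,

$$\|\tilde F-H(\cdot;V_*,\kappa_*)\|_\infty\le\tfrac12\varphi(1)|u|+C\left(u^2+J^{-1/2}|u|+d+|\tilde\kappa-\kappa_*|\right).$$

With Lemma 3, this proves the upper bound in (i).

For (ii), $u$ is distributed as a sum of $J$ i.i.d. centred terms with kurtosis at most 15. Lyapunov's theorem and uniform integrability give $E|u|\le\{2+o(1)\}\sqrt{2/(\pi J)}$, uniformly in the parameters.

Also $\hat\theta=\theta+O_P(\sqrt{V_*})$, so before clipping, $\tilde\kappa=\{\kappa_*+O_P(1/r_*)\}\{1+o_P(1)\}$ uniformly. Clipping then gives $E|\tilde\kappa-\kappa_*|=o(J^{-1/2})$. Since $m^{-1/2}=o(J^{-1/2})$, the risk is at most

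$$\{1+o(1)\}\varphi(1)\sqrt{2/(\pi J)}=\frac{1+o(1)}{\pi\sqrt{eJ}}.$$

*Lower bound in (i).* Theorem 3 with $r_0=J$ gives the term $J^{-1/2}$.

For the other term, keep the law of $z$ from Section C.2 and treat $\alpha$ as known. Write $Y=z^\top\gamma+\sigma\epsilon_0$, so that $\beta$ is the last block of $\gamma$. Give $\gamma$ the prior $N(0,tI)$, and compare $\sigma=1$ with $\sigma=1+\eta/\sqrt m$.

Given the matrix $\mathbf Z$ with rows $z_i^\top$, the outcomes have law $N(0,\sigma^2I+t\mathbf Z\mathbf Z^\top)$. The matrix $\mathbf Z\mathbf Z^\top$ has exactly $m$ zero eigenvalues. As $t\to\infty$, only these contribute to the conditional Kullback–Leibler divergence, whose limit is $O(\eta^2)$. By Pinsker's inequality and dominated convergence, we can fix a small absolute $\eta$, and then a large $t$, so that the total variation distance is at most $1/2$. This distance does not depend on $\alpha$.

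Now let $|\alpha|\to\infty$. For each $\beta$, (10) gives $F(|\alpha|/\sqrt m)\to E\Phi(\sqrt{\chi/m}/\sigma)$. By boundedness, the convergence also holds in prior mean. The two limits differ by $\gtrsim m^{-1/2}$, and the two-prior bound gives the claim.

*Lower bound in (ii).* Fix a small $\eta>0$ and put $n'=(1+\eta)n$. Take $M=\alpha S+e$ and $Y=\beta^\top M+\epsilon_0$, with standard normal variables as before. Use the priors

$$\sqrt{n'}(\alpha,\beta)\sim N(0,sI_{2J}),\qquad s=\eta+h/\sqrt{2J},$$

where $h$ ranges over a fixed finite set.

Apart from an exponentially small error, the data can be simulated from one vector $G\sim N(\sqrt{n'}(\alpha,\beta),I_{2J})$. Indeed, suppose $\mathbf Z^\top\mathbf Z\preceq n'I$ and $G_0\sim N(\sqrt{n'}\gamma,I)$. With independent standard normal noise $\xi_0$,

$$\mathbf ZG_0/\sqrt{n'}+(I-\mathbf Z\mathbf Z^\top/n')^{1/2}\xi_0\sim N(\mathbf Z\gamma,I).$$

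Generate $(S,X)$, and use this identity first for each column of $M$ and then for $Y$. The requirements are $\sum S_i^2\le n'$ and $\sum M_iM_i^\top\preceq n'I$.

Since $J=o(n)$, the event $|\alpha|^2>\eta/4$ has exponentially small prior probability. An $n\times J$ standard normal matrix has operator norm above $\sqrt n+\sqrt J+x$ with probability at most $e^{-x^2/2}$. The requirements therefore fail with probability exponentially small in $n$. This changes the risk of a $[0,1]$-valued estimator by $o(J^{-1/2})$.

Marginally, $G$ is a sample of size $2J$ from $N(0,1+s)$, whose Fisher information per observation is $1/\{2(1+s)^2\}$. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every sequence of estimators $\hat s_J$ of $s$ satisfies

$$\sup_{\mathcal H\text{ finite}}\ \liminf\ \max_{h\in\mathcal H}\sqrt J\,E|\hat s_J-s|\ge(1+\eta)\sqrt{2/\pi}. \tag{12}$$

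Randomized estimators are included, by convexity of the loss.

Under the prior, $r_*$ has mean $J(1+c_ns)$, where $c_n=(\nu+m)/n'\to2/(1+\eta)$. Its standard deviation is at most $2s\sqrt J$, and $E|\kappa_*|=O(1/J)$. Put $x_0=\sqrt{J/(\nu m)}$ and $\psi_n(s)=\Phi\{(1+c_ns)^{-1/2}\}$. Lemma 3 gives

$$E|F(x_0)-\psi_n(\eta)-\psi_n'(\eta)(s-\eta)|\le\{C\eta+o(1)\}J^{-1/2}.$$

Given any estimator $\tilde F$, clip it to $[0,1]$ and run it on the simulated data. Applying (12) to $\hat s_J=\eta+\{\tilde F(x_0)-\psi_n(\eta)\}/\psi_n'(\eta)$ yields

$$\liminf\sqrt J\,\mathcal R(\mathcal N)\ge\sqrt{2/\pi}\,\lim_n|\psi_n'(\eta)|-C\eta.$$

As $\eta\downarrow0$, the right side tends to $\sqrt{2/\pi}\,\varphi(1)=1/(\pi\sqrt e)$. ∎

## D. Proofs of the Lemmas

### D.1. Proof of Lemma 1

Let $\iota$ be the first unit vector of $\mathbb R^p$. Put $x=(A_0^{-1}\iota,0)$ and $y=A^{-1}(0,\hat\alpha)=Q(0,\hat\alpha)$. Then $a_i=x^\top z_i$ and $g_i=y^\top z_i$. In particular, $\sum a_i^2=\iota^\top A_0^{-1}\iota\le8/n$ on $\mathcal D$.

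Since $\hat\alpha-\alpha=\sum a_ie_i$, the vector $A(x-y)=(\iota,-\alpha)$ is nonrandom. Comparing the equations for $x$ and $x-y$ with their deleted versions gives, on $\mathcal E_{(i)}$,

$$x-x_{(i)}=-a_i\Pi_{(i)}z_i,\qquad y-y_{(i)}=a_iQ_{(i)}z_i-g_iA_{(i)}^{-1}z_i. \tag{13}$$

The first identity needs only $\mathcal D_{(i)}$. Let $h_i=z_i^\top A_{(i)}^{-1}z_i$ and $q_i=z_i^\top Q_{(i)}z_i\le h_i$. Multiplying (13) by $z_i^\top$ gives

$$a_i(1+z_i^\top\Pi_{(i)}z_i)=x_{(i)}^\top z_i,\qquad g_i(1+h_i)=y_{(i)}^\top z_i+a_iq_i. \tag{14}$$

Condition on the other observations. On $\mathcal D_{(i)}$ we have $|x_{(i)}|\le8/n$, so (C1) and (14) bound the conditional $L^{16}$ norm of $a_i$ by $C/n$. On $\mathcal E_{(i)}$, (F1) and (5) bound the conditional $L^8$ norm of $q_i$ by $CJ/n$.

Next, apply the Marcinkiewicz–Zygmund inequality for Euclidean vectors conditionally on the $D_j$. Its constant is dimension free, so

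$$\big\||\hat\alpha-\alpha|1_{\mathcal D}\big\|_8^2\lesssim\sum_j\|a_j1_{\mathcal D}\|_{16}^2\,\big\||e_j|\big\|_{16}^2\lesssim J/n.$$

The same argument applies without observation $i$ on $\mathcal D_{(i)}$, because deleting one more observation leaves a good fold intact. Thus

$$\big\||\hat\alpha|1_{\mathcal D}\big\|_8+\big\||\hat\alpha_{(i)}|1_{\mathcal D_{(i)}}\big\|_8\lesssim\sqrt v. \tag{15}$$

Put $\gamma_i=|y_{(i)}^\top z_i|+|a_i|\sqrt{q_i}$. On $\mathcal E_{(i)}$, (14) and Hölder's inequality give

$$|g_i|\sqrt{1+h_i}\le\gamma_i,\qquad E(\gamma_i^8\mid z_j,\ j\ne i)^{1/8}\lesssim|y_{(i)}|+\sqrt J\,n^{-3/2}. \tag{16}$$

Since $|y_{(i)}|\le8|\hat\alpha_{(i)}|/n$, we obtain $\|\gamma_i1_{\mathcal E_{(i)}}\|_8\lesssim\sqrt v/n$. This proves the bound on $g_i$.

Finally, Cauchy–Schwarz for the form $Q$ gives $g_i^2\le(z_i^\top Qz_i)\sum_jg_j^2$. By the Sherman–Morrison formula,

$$z_i^\top Qz_i=\frac{h_i}{1+h_i}-\frac{h_i-q_i}{1+h_i-q_i}\le q_i.\qquad∎$$

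### D.2. Proof of Lemma 2

*Part (a).* The upper bounds follow from Lemma 1. Since $\sum a_iS_i=1$, we have $\sum a_i^2\ge1/\sum S_i^2$. Markov's inequality then gives $E(1_{\mathcal D}\sum a_i^2)\gtrsim1/n$, which proves the lower bound for $\bar\Lambda$.

With (C2), it also gives $E(|\hat\alpha|^21_{\mathcal D})\gtrsim v$. By (15) and the bound on $P(\mathcal E^c)$, the same holds with $\mathcal E$ in place of $\mathcal D$.

Write

$$e_i^\top\hat\alpha=e_i^\top\alpha+a_i|e_i|^2+e_i^\top\sum_{j\ne i}a_je_j.$$

On $\mathcal D$, these terms have second moments $\lesssim|\alpha|^2$, $J^2/n^2$ and $J/n$, respectively. The last bound uses (C2) conditionally on the $D_j$. Since $\sum g_ie_i=\hat\alpha$, Cauchy–Schwarz gives

$$v^2\lesssim\{E(|\hat\alpha|^21_{\mathcal E})\}^2\le E\Big(1_{\mathcal E}\sum_ig_i^2\Big)\,E\Big(1_{\mathcal E}\sum_i(e_i^\top\hat\alpha)^2\Big)\lesssim\bar\Omega\,nv.$$

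*Part (b).* Let $B=\sum_{j\ne i}\sigma_j^2z_jz_j^\top\preceq KA_{(i)}$ and $d_i=y-y_{(i)}$. On $\mathcal E$,

$$\Omega-\Omega_{(i)}=\sigma_i^2g_i^2+d_i^\top Bd_i+2y_{(i)}^\top Bd_i.$$

By (5), (13) and (16),

$$\sigma_i^2g_i^2+d_i^\top Bd_i\lesssim g_i^2(1+h_i)+a_i^2q_i\lesssim\gamma_i^2. \tag{17}$$

Also $y_{(i)}^\top Bd_i=a_iw_1^\top z_i-g_iw_2^\top z_i$, where $w_1=Q_{(i)}By_{(i)}$ and $w_2=A_{(i)}^{-1}By_{(i)}$ do not depend on $z_i$.

The matrices $Q_{(i)}A_{(i)}^{1/2}$ and $A_{(i)}^{-1/2}$ have operator norm $\lesssim n^{-1/2}$. In addition, $A_{(i)}^{-1/2}BA_{(i)}^{-1/2}\preceq KI$ and $|A_{(i)}^{1/2}y_{(i)}|\lesssim|\hat\alpha_{(i)}|/\sqrt n$. Hence $|w_1|+|w_2|\lesssim|\hat\alpha_{(i)}|/n$ on $\mathcal E_{(i)}$.

Hölder's inequality now bounds the $L^2$ norm of $(\Omega-\Omega_{(i)})1_{\mathcal E}$ by a constant times $(\sqrt v+v)/n^2$. Outside $\mathcal E$, the contribution is at most $\|\Omega_{(i)}\|_4P(\mathcal E^c)^{1/4}\lesssim v/n^2$, by (15). Thus

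$$\|\Omega-\Omega_{(i)}\|_2\lesssim(\sqrt v+v)/n^2, \tag{18}$$

and (F5) gives the claim for $\Omega$.

For $\Lambda$, use the first identities in (13) and (14), together with $\sum_{j\ne i}\varsigma_j^2D_jD_j^\top\preceq K|\beta|^2A_{0(i)}$. The same expansion gives, on $\mathcal D$,

$$|\Lambda-\Lambda_{(i)}|\lesssim|\beta|^2\{(x_{(i)}^\top z_i)^2+|a_i||w^\top D_i|\},$$

where $w$ does not depend on $z_i$ and $|w|\lesssim1/n$ on $\mathcal D_{(i)}$. Outside $\mathcal D$, use $\Lambda_{(i)}\lesssim|\beta|^2/n$. Then $\|\Lambda-\Lambda_{(i)}\|_2\lesssim|\beta|^2/n^2$, and (F5) applies.

*Part (c).* On $\{\Omega_{(i)}\ge\bar\Omega/2\}$, we have $|\sqrt\Omega-\sqrt{\Omega_{(i)}}|\lesssim|\Omega-\Omega_{(i)}|/\sqrt{v/n}$. By (18), this has the required norm.

The complementary event does not depend on $z_i$. By part (b) and (18), it has probability $\lesssim(1+v)/(nv)$. On its intersection with $\mathcal E_{(i)}$, we have $|y_{(i)}|^2\lesssim\Omega_{(i)}/n\lesssim v/n^2$. By (16), the conditional second moment of $\gamma_i$ there is $\lesssim v/n^2$.

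On $\mathcal E$, the triangle inequality and (17) give $|\sqrt\Omega-\sqrt{\Omega_{(i)}}|\lesssim\gamma_i$. The complementary event, within $\mathcal E$, therefore contributes $\lesssim(1+v)/n^3$ to the squared norm. Finally, $\mathcal E^c$ contributes $E(\Omega_{(i)}1_{\mathcal E^c})\lesssim v/n^3$. ∎

### D.3. Proof of Lemma 3

Condition on $(\ell,\chi)$. Put $a=\ell\alpha$, $b=\sqrt\chi\beta$ and $s=J+|a|^2+|b|^2$. A Gaussian integral shows that the numerator in (10) has characteristic function

$$f(t)=(1+t^2)^{-J/2}\exp\Big\{-\frac{(s-J)t^2/2+\mathrm i\,a^\top b\,t^3}{1+t^2}\Big\}.$$

For $|t|\le1$, we have $|f(t)|\le e^{-st^2/4}$ and $\log f(t)=-st^2/2-\mathrm i\,a^\top b\,t^3+O(st^4)$. Since $|a^\top b|\le s/2$,

$$\left|f(t)-e^{-st^2/2}(1-\mathrm i\,a^\top b\,t^3)\right|\lesssim(st^4+s^2t^6)e^{-st^2/4}.$$

For $|t|>1$, we have $|f(t)|\le\sqrt2\,|t|^{-1}e^{-s/4}$. The displayed difference, divided by $|t|$, therefore has integral $O(1/s)$ over the real line. By Fourier inversion, the conditional distribution function of $R$ is within $O(1/J)$ of

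$$H\left(\cdot\,;\ \frac{s}{\ell^2\chi},\ \frac{a^\top b}{s^{3/2}}\right).$$

The partial derivatives of this expression in $\log\ell^2$ and $\log\chi$ are bounded by an absolute constant. Moreover, $E|\log(\ell^2/\nu)|+E|\log(\chi/m)|\lesssim m^{-1/2}$. Replacing $(\ell^2,\chi)$ by $(\nu,m)$ and taking expectations proves the lemma. ∎
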